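# Sharp interval identification of natural effects under outcome-related unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doretti and Stanghellini (2024) bounded the natural direct, natural indirect and total effects on a binary outcome under unmeasured exposure-outcome and mediator-outcome confounding. Their bounds require a binary mediator, a cross-world condition called PC-CWD, and one common shift between counterfactual and observed logits. We determine the exact joint identified set of the three effects. The mediator may be discrete, continuous or multivariate, the shift may vary, and PC-CWD may fail by a prescribed amount. Under the original assumptions, both ends of all three earlier intervals are strictly improved whenever the mediator is associated with the outcome at both exposure levels. We give explicit sharp bounds for binary and normal mediators, and an optimal inequality for the impact of a varying shift on the indirect effect. In the original study of smoking, emphysema and lung cancer, the intervals we compute are about five to ten times shorter. The indirect effect, previously of undetermined sign, is significantly positive.

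## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through an intermediate variable. The standard counterfactual answer splits the total effect into a natural direct and a natural indirect effect (Robins and Greenland, 1992; Pearl, 2001).

The usual identification argument rules out unmeasured confounding of all three pairwise relations among exposure, mediator and outcome. It also uses Cross-World Independence (CWI), which links counterfactuals under incompatible interventions. The confounding assumptions are often doubtful in observational studies, and no experiment can enforce CWI.

Bounds are available when some of these assumptions are dropped. Robins and Richardson (2010) and Miles et al. (2017) dispense with CWI, and Sjölander (2009) assumes only a randomized exposure; Breum et al. (2025) compare these approaches. Levis and Bonvini (2026) treat measured post-treatment confounders. Ding and VanderWeele (2016), Sjölander and Waernbaum (2024) and Ohnishi and Li (2026) limit the strength of mediator-outcome confounding, with an unconfounded exposure in their main results. Peña (2022) and Frauen et al. (2023) allow a confounded exposure but exclude mediator-outcome confounding.

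The closest work is that of Doretti and Stanghellini (2024), henceforth DS, who allow both kinds of outcome-related confounding. They replace CWI by Partially Constant Cross-World Dependence (PC-CWD) and write counterfactual logits as observed logits plus a shift of unrestricted size. Their derivation uses the same shift for every exposure and mediator value. They bound each term of an effect separately, although the terms share this shift. Their result concerns binary mediators and odds ratios, and they leave other effect scales open.

Here we find the identified set itself, for general mediators and in a larger model. The overall level of the shift remains free. One parameter limits its variation, and another limits the violation of PC-CWD; the model of DS is the case in which both are zero. Since we describe the counterfactual risks jointly, sharp bounds follow on every scale.

Section 2 sets out the model and the earlier bounds, and Section 3 states the results. Section 4 deals with sampling variability, Section 5 revisits the lung cancer study, and Section 6 concludes. The theorems are proved in the appendices.

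## 2 Background

### 2.1 Notation and assumptions

The outcome $Y$ is binary. The exposure $X$ and the mediator $M$ take values in Borel subsets of Euclidean spaces. All statements are conditional on a fixed covariate value, which we suppress. We label the reference exposure level $0$ and the active level $1$, but $X$ may take other values too. We write $\sigma(z)=1/(1+e^{-z})$ and $z_+=\max(z,0)$.

The data specify the law of $X$ and, measurably in the level $a$, the law $Q_a$ of $M$ given $X=a$ and the regression
$$\mu_a(m)=P(Y=1\mid X=a,M=m)=\sigma\{r_a(m)\}.$$
The real function $r_a$ is arbitrary. We put $\pi_a=P(X=a)<1$, so that $\pi_0=\pi_1=0$ for a continuous exposure. We assume that $Q_0$ and $Q_1$ have the same null sets, and put $L=dQ_1/dQ_0$. Relations between functions of $m$ hold outside such a null set.

Let $M(a)$ and $Y(a,m)$ be the usual counterfactuals. A model specifies their law given each value of $X$. It is *compatible* with the data if, given $X=a$, the pair $(M(a),Y(a,M(a)))$ has the observed conditional law of $(M,Y)$. For $ab\in\{00,10,11\}$ define
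$$\nu_{ab}(m)=P\{Y(a,M(b))=1\mid M(b)=m\},\qquad p_{ab}=P\{Y(a,M(b))=1\}.$$
The natural direct, natural indirect and total effects on the log odds-ratio scale are
$$\mathrm{NDE}=\operatorname{logit}p_{10}-\operatorname{logit}p_{00},\qquad \mathrm{NIE}=\operatorname{logit}p_{11}-\operatorname{logit}p_{10},\qquad \mathrm{TE}=\mathrm{NDE}+\mathrm{NIE}.$$

For given $\lambda,\kappa\in[0,\infty)$ we make three assumptions.

- **(A1)** For each level $a$, the law of $M(a)$ given $X=x$ does not depend on $x$.
- **(A2)** For some $\psi\in\mathbb R$, $\ |\operatorname{logit}\nu_{aa}-r_a-\psi|\le\lambda/2$ for $a=0,1$.
- **(A3)** $|\operatorname{logit}\nu_{10}-\operatorname{logit}\nu_{11}|\le\kappa$.

Assumption (A1) excludes unmeasured exposure-mediator confounding. It gives $M(b)\sim Q_b$, and hence $p_{ab}=\int\nu_{ab}\,dQ_b$. Assumption (A2) places all the shifts in some interval of length $\lambda$, whose location is unknown. For a binary mediator, (A3) with $\kappa=0$ is PC-CWD.

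Allowing $\lambda>0$ matters in simple cases. Suppose that $X$ is binary and that, given the counterfactual mediator, the exposed would be at higher risk than the unexposed under either intervention. Then $\nu_{11}<\mu_1$ and $\nu_{00}>\mu_0$, so no common shift exists.

The *identified set* of a quantity is the set of its values over all compatible models that satisfy (A1)–(A3). Its infimum and supremum are the *sharp bounds*.

### 2.2 Point identification for a given shift

If $\lambda=\kappa=0$ and $\psi$ is known, then
$$\operatorname{logit}p_{ab}=F_{ab}(\psi):=\operatorname{logit}\int\sigma(\psi+r_a)\,dQ_b. \tag{1}$$
At $\psi=0$ this is Pearl's mediation formula. Put
$$h^+_{ab}=\log\int e^{r_a}dQ_b,\qquad h^-_{ab}=-\log\int e^{-r_a}dQ_b,\qquad w_{ab}=h^+_{ab}-h^-_{ab}\ge0 .$$
In this notation, the main result of DS for a binary mediator and unknown $\psi$ is
$$h^-_{10}-h^+_{00}\le \mathrm{NDE}\le h^+_{10}-h^-_{00},\qquad h^-_{11}-h^+_{10}\le \mathrm{NIE}\le h^+_{11}-h^-_{10}. \tag{2}$$
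Their interval for the TE is the sum of these two. The three lengths are $w_{10}+w_{00}$, $\ w_{11}+w_{10}$ and $w_{11}+2w_{10}+w_{00}$.

## 3 Interval identification

Besides (A2) and (A3), two constraints act on the functions $\nu_{ab}$. First, the outcome under level $a$ is observed in a fraction $\pi_a$ of the population, as in Manski (1990). Together with (A2), this gives the envelopes
$$\underline\nu_a^\psi=\max\{\sigma(r_a+\psi-\lambda/2),\ \pi_a\mu_a\},\qquad \overline\nu_a^\psi=\min\{\sigma(r_a+\psi+\lambda/2),\ \pi_a\mu_a+1-\pi_a\}.$$
Let $\Psi$ be the set of real $\psi$ with $\underline\nu_a^\psi\le\overline\nu_a^\psi$ for $a=0,1$. Equivalently,
$$\operatorname{logit}(\pi_a\mu_a)-r_a-\lambda/2\le\psi\le\operatorname{logit}(\pi_a\mu_a+1-\pi_a)-r_a+\lambda/2,\qquad a=0,1 .$$
This is a closed interval containing $0$, and it is the whole line when $\pi_0=\pi_1=0$.

Second, $Y(1,M(0))=Y(1,M(1))$ whenever $M(0)=M(1)$. To express this constraint, put $q_a(m)=Q_a(\{m\})$ and
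$$f_m(v)=\frac{\{q_0(m)+q_1(m)v-1\}_+}{q_0(m)},$$
with $f_m=0$ if $q_0(m)=0$. The function $f_m$ vanishes on $[0,1]$ for all but at most one $m$. Writing $\tilde v=\{v-\pi_1\mu_1(m)\}/(1-\pi_1)$, define
$$\begin{aligned}
A_m(v)&=\max\{\sigma(\operatorname{logit}v-\kappa),\ \pi_1f_m(\mu_1(m))+(1-\pi_1)f_m(\tilde v)\},\\
B_m(v)&=\min\{\sigma(\operatorname{logit}v+\kappa),\ 1-\pi_1f_m(1-\mu_1(m))-(1-\pi_1)f_m(1-\tilde v)\},\\
D_\psi(m)&=\{(u,v):\ \underline\nu_1^\psi(m)\le v\le\overline\nu_1^\psi(m),\ \ A_m(v)\le u\le B_m(v)\}.
\end{aligned}$$
Let $K_\psi$ be the set of pairs $(p,p')$ such that
$$sp+tp'\le\int\max_{(u,v)\in D_\psi(m)}\{su+tL(m)v\}\,dQ_0(m)\qquad\text{for all }s,t\in\mathbb R. \tag{3}$$
Finally, put
$$\underline p_{aa}^\psi=\int\underline\nu_a^\psi\,dQ_a,\qquad \overline p_{aa}^\psi=\int\overline\nu_a^\psi\,dQ_a,$$
$$\underline p_{10}^\psi=\int A_m(\underline\nu_1^\psi(m))\,dQ_0(m),\qquad \overline p_{10}^\psi=\int B_m(\overline\nu_1^\psi(m))\,dQ_0(m).$$
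Our main result, proved in Appendix A, says that there are no further constraints.

**Theorem 1.** *For all $\lambda,\kappa\in[0,\infty)$, the identified set of $(p_{00},p_{10},p_{11})$ is*
$$\bigcup_{\psi\in\Psi}\ \big[\underline p_{00}^\psi,\ \overline p_{00}^\psi\big]\times K_\psi. \tag{4}$$
*This set is connected, so the identified set of every continuous contrast is an interval. The sharp bounds for the NDE ($b=0$) and the TE ($b=1$) are*
$$\inf_{\psi\in\Psi}\big\{\operatorname{logit}\underline p_{1b}^\psi-\operatorname{logit}\overline p_{00}^\psi\big\}\qquad\text{and}\qquad\sup_{\psi\in\Psi}\big\{\operatorname{logit}\overline p_{1b}^\psi-\operatorname{logit}\underline p_{00}^\psi\big\}. \tag{5}$$
*Those for the NIE are the infimum and supremum of $\operatorname{logit}p'-\operatorname{logit}p$ over $(p,p')\in K_\psi$ and $\psi\in\Psi$. Replacing the logit in these contrasts by the identity or the logarithm gives sharp bounds for risk differences or log risk ratios.*

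When $\kappa=0$, the maximum in (3) is attained by switching from one envelope to the other as $L$ crosses a threshold. Threshold solutions of this kind are familiar from Dorn and Guo (2023).

When $\lambda=\kappa=0$, the set (4) is the curve (1) with $\psi\in\Psi$. Each effect then equals $F_i(\psi)-F_j(\psi)$, where $(i,j)$ is $(10,00)$ for the NDE, $(11,10)$ for the NIE and $(11,00)$ for the TE. Appendix B proves the following comparison.

**Theorem 2.** *Let $\lambda=\kappa=0$ and $w_i,w_j<\infty$. The identified interval of $F_i-F_j$ has length at most $\max(w_i,w_j)$. If $w_i,w_j>0$, its closure lies in the open interval $(h_i^--h_j^+,\ h_i^+-h_j^-)$. In particular, for a binary mediator with $r_a(0)\ne r_a(1)$ for $a=0,1$, all six endpoints of DS are strictly improved.*

The gain can be much larger than the passage from a sum to a maximum. If $Q_0=Q_1$, for example, the NIE is identified as $0$, whereas (2) gives $[-w_{10},w_{10}]$.

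We now compute the bounds explicitly. If $\kappa=0$ and $\pi_0=\pi_1=0$, Theorem 1 shows that the identified sets of the NDE and the TE are
$$\{F_{1b}(\psi+\eta)-F_{00}(\psi):\ \psi\in\mathbb R,\ |\eta|\le\lambda\},\qquad b=0,1. \tag{6}$$
These sets exhaust the real line as $\lambda\to\infty$. For a continuous exposure, therefore, (A1) and PC-CWD alone say nothing about these two effects.

For a binary mediator, write
$$\rho_a=\operatorname{logit}q_a(1),\qquad \gamma=\rho_1-\rho_0,\qquad \bar\rho=\tfrac12(\rho_0+\rho_1),\qquad \delta=r_1(1)-r_1(0),$$
and $k^\pm_{ab}=\exp\{r_a(0)+r_a(1)-h^\pm_{ab}\}$. Define also
$$N(\gamma,d,y)=\log\frac{\cosh y+\cosh\frac{\gamma+d}2}{\cosh y+\cosh\frac{\gamma-d}2},\qquad J(\gamma,d)=N(\gamma,d,0)=4\operatorname{artanh}\Big(\tanh\frac\gamma4\,\tanh\frac d4\Big).$$
The function $e^J$ has the form of the confounding bound of Lee (2011). The next theorem is proved in Appendix C.

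**Theorem 3.** *Let $M$ be binary, $\kappa=0$ and $\pi_0=\pi_1=0$.*

*(a) The sharp bounds for the NIE are the smallest and the largest of the four numbers*
$$N(\gamma,d,y),\qquad d\in\{\delta-\lambda,\ \delta+\lambda\},\quad y\in\{(|\bar\rho|-|d|/2)_+,\ |\bar\rho|+|d|/2\}.$$
*If $\gamma\ne0$, the identified set excludes $0$ exactly when $\lambda<|\delta|$, and the NIE then has the sign of $\gamma\delta$.*

*(b) Let $(i,j)$ index the NDE or the TE. The sharp lower bound ($\eta=-\lambda$) is the smallest, and the sharp upper bound ($\eta=\lambda$) the largest, of at most four numbers. These are $\eta+h_i^+-h_j^+$, $\ \eta+h_i^--h_j^-$, and the values of $F_i(\log t+\eta)-F_j(\log t)$ at the positive roots of*
$$e^\eta(k_i^--k_i^+)(1+k_j^+t)(1+k_j^-t)=(k_j^--k_j^+)(1+e^\eta k_i^+t)(1+e^\eta k_i^-t). \tag{7}$$
*The roots are omitted if (7) holds identically.*

*(c) If $r_1-r_0$ equals a constant $\theta\ge\lambda$, the sharp bounds for the NDE are $\theta-\lambda-J(w_{00},\theta-\lambda)$ and $\theta+\lambda$.*

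*(d) If $\lambda=0$, the identified interval of $p_{11}-p_{10}$ has endpoints $0$ and $\{q_1(1)-q_0(1)\}\tanh(\delta/4)$. That of $p_{11}/p_{10}$ has endpoints $1$ and $\exp(h^+_{11}-h^+_{10})$.*

For a discrete exposure with $\lambda=\kappa=0$, the rule in (b) applies to all three effects after two changes. The two limiting values are replaced by the values at the ends of $\Psi$, and only roots with $\log t\in\Psi$ are kept.

Normal mediators also admit an explicit answer, proved in Appendix D.

**Theorem 4.** *Let $\lambda=\kappa=0$ and $\pi_0=\pi_1=0$. Suppose that $Q_a$ is normal with mean vector $\xi_a$ and nonsingular covariance $\Sigma$, and that $r_a(m)=\theta_a+\beta^\top m$ with $\beta\ne0$. Put $\tau^2=\beta^\top\Sigma\beta$ and $G(s)=\operatorname{logit}E\,\sigma(s+\tau Z)$, where $Z$ is standard normal. Let $d$ be $\theta_1-\theta_0$ for the NDE, $\beta^\top(\xi_1-\xi_0)$ for the NIE, and their sum for the TE. The identified set of the effect is*
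$$[\,2G(d/2),\ d\,)\ \text{ if }d>0,\qquad \{0\}\ \text{ if }d=0,\qquad (\,d,\ 2G(d/2)\,]\ \text{ if }d<0.$$

The numbers $d$ are the rare-outcome approximations of VanderWeele and Vansteelandt (2010). Under a common shift of any size, they therefore have the correct sign and are sharp bounds on the magnitude of the effects.

Our last result, proved in Appendix E, holds for every mediator and exposure. Let
$$\Delta=\operatorname{ess\,sup}\log L-\operatorname{ess\,inf}\log L\in[0,\infty]$$
be the largest exposure-mediator log odds ratio, and set $\tanh\infty=1$.

**Theorem 5.** *In every compatible model satisfying (A1)–(A3), with $\psi$ as in (A2),*
$$\big|\mathrm{NIE}-\{F_{11}(\psi)-F_{10}(\psi)\}\big|\ \le\ \kappa+2J(\Delta,\lambda/2)\ \le\ \kappa+\lambda\tanh(\Delta/4). \tag{8}$$
*For $\kappa=0$, every $\lambda$ and every finite $\Delta$, some observed law and model attain the first inequality.*

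Bounding the two logits separately would give $\kappa+\lambda$. Theorem 5 shows that variation in the shift is damped by the factor $\tanh(\Delta/4)$, which is also the contraction coefficient of Birkhoff (1957) for positive linear maps.

## 4 Uncertainty intervals

The sharp bounds are extrema of several functions and need not be differentiable where two of them tie. We therefore apply the delta method before optimizing. This is a standard construction in sensitivity analysis (Vansteelandt et al., 2006; Zhao et al., 2019).

Consider the setting of Theorem 3, and let $\vartheta$ collect $\rho_0$, $\rho_1$ and the four values $r_a(m)$. Write $\nu_{aa}(m)=\sigma\{r_a(m)+\omega_{am}\}$, where $\omega$ lies in $\Omega=\{\omega\in\mathbb R^4:\max\omega-\min\omega\le\lambda\}$. Each effect is a smooth function $e(\vartheta,\omega)$. Its gradient in $\vartheta$ is obtained from
$$\frac{\partial\operatorname{logit}p_{ab}}{\partial r_a(m)}=\frac{q_b(m)\nu_{aa}(m)\{1-\nu_{aa}(m)\}}{p_{ab}(1-p_{ab})},\qquad \frac{\partial\operatorname{logit}p_{ab}}{\partial\rho_b}=\frac{q_b(0)q_b(1)\{\nu_{aa}(1)-\nu_{aa}(0)\}}{p_{ab}(1-p_{ab})}.$$

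Suppose that $\sqrt n(\hat\vartheta-\vartheta)$ is asymptotically centred normal and that its covariance is consistently estimated. Let $\mathrm{se}(\omega)$ be the delta-method standard error of $e(\hat\vartheta,\omega)$, and $z_{\alpha/2}$ the upper normal quantile. The interval
$$\Big[\inf_{\omega\in\Omega}\{e(\hat\vartheta,\omega)-z_{\alpha/2}\,\mathrm{se}(\omega)\},\ \ \sup_{\omega\in\Omega}\{e(\hat\vartheta,\omega)+z_{\alpha/2}\,\mathrm{se}(\omega)\}\Big] \tag{9}$$
contains the Wald interval at the true $\omega$. Its asymptotic coverage of the true effect is thus at least $1-\alpha$, provided the asymptotic variance at that $\omega$ is positive.

The sign of the NIE can be tested more simply. By Theorem 3(a), the hypothesis $\mathrm{NIE}\le0$ implies that $\gamma\le0$ or $\delta\le\lambda$. We reject it when
$$\hat\gamma>z_{\alpha/2}\,\mathrm{se}(\hat\gamma)\qquad\text{and}\qquad\hat\delta-\lambda>z_{\alpha/2}\,\mathrm{se}(\hat\delta). \tag{10}$$
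A false rejection requires one of these two Wald tests to reject a true hypothesis. Hence (10) is an intersection-union test (Berger, 1982) of asymptotic level at most $\alpha/2$.

## 5 Application

DS analyse 3270 participants in a Spanish screening programme. The exposure is smoking in pack-years, treated as continuous. The mediator is emphysema and the outcome is lung cancer. Their fitted predictors for the mediator and the outcome are
$$0.418+0.017X-0.098\,\mathrm{BMI}+0.595\,\mathrm{Male},$$
$$-3.925+0.020X+1.250M-0.064\,\mathrm{BMI}+0.587\,\mathrm{Male}.$$
Table 1 compares 50 with 10 pack-years at their two covariate profiles. All entries are computed from these rounded coefficients.

*Table 1. Estimated bounds on the log odds-ratio scale, with $\kappa=0$.*

| Profile | Effect | DS ($\lambda=0$) | Sharp, $\lambda=0$ | Sharp, $\lambda=0.5$ |
|---|---|---|---|---|
| Female, BMI 25.05 | NDE | 0.613, 0.987 | 0.763, 0.800 | 0.286, 1.300 |
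| | NIE | −0.105, 0.358 | 0.082, 0.171 | 0.058, 0.255 |
| | TE | 0.507, 1.346 | 0.875, 0.971 | 0.382, 1.471 |
| Male, BMI 28.50 | NDE | 0.580, 1.020 | 0.757, 0.800 | 0.284, 1.300 |
| | NIE | −0.122, 0.407 | 0.099, 0.186 | 0.070, 0.269 |
| | TE | 0.458, 1.427 | 0.889, 0.986 | 0.399, 1.486 |

Under the same assumptions, the sharp intervals are about five to ten times shorter, and those for the NIE exclude zero. Even at $\lambda=0.5$, the NIE intervals lie strictly inside those that DS obtain at $\lambda=0$.

Interval (9) needs covariances that DS do not report, but test (10) needs only their standard errors. These are $0.002$ for the smoking coefficient in the mediator model and $0.264$ for $\hat\delta=1.250$. The test rejects $\mathrm{NIE}\le0$ at the one-sided 2.5% level for every $\lambda\le0.73$. The uncertainty intervals that DS report for the NIE all contain zero.

This conclusion is more sensitive to PC-CWD. By (15) below, a violation of size $\kappa$ lowers the NIE bounds by at most $\kappa$. This guarantees the estimated sign only when $\kappa$ is below the lower NIE bounds in Table 1.

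## 6 Discussion

We have found the exact identified set of the natural and total effects under (A1)–(A3). It sharpens the bounds of DS as far as their assumptions permit. It also extends them to general mediators, varying shifts, violations of PC-CWD and other effect scales.

Some limits remain. The data cannot bound $\lambda$ or $\kappa$ from above, so results should be reported over a range of values. Exposure-mediator confounding is still excluded, and the effects are conditional on covariates. The inference in Section 4 is pointwise and covers only the setting of Theorem 3.

## Appendix A. The identified set

We first need a coupling lemma. Its condition is the instrumental inequality of Pearl (1995); see Song et al. (2024) for sufficiency results with categorical variables. We give a proof for a general mediator.

**Lemma.** *Let $u,v$ be measurable functions of $m$ with values in $[0,1]$. There are variables $M_b\sim Q_b$ and binary $Y_b$, $b=0,1$, with $E(Y_0\mid M_0)=u(M_0)$, $E(Y_1\mid M_1)=v(M_1)$ and $Y_0=Y_1$ on $\{M_0=M_1\}$, if and only if*
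$$f_m(v(m))\le u(m)\le1-f_m(1-v(m))\quad\text{for all }m. \tag{11}$$

*Proof.* The functions $u,v$ determine the laws $P_0,P_1$ of $Z_0=(M_0,Y_0)$ and $Z_1=(M_1,1-Y_1)$. We need a coupling with $Z_0\ne Z_1$. Condition (11) says precisely that $P_0(\{z\})+P_1(\{z\})\le1$ for every $z$. It is necessary because the events $\{Z_0=z\}$ and $\{Z_1=z\}$ must be disjoint.

For sufficiency, identify the sample space with a Borel subset of $\mathbb R$, and let $z$ be a median of $(P_0+P_1)/2$. The three cells $C_1=(-\infty,z)$, $C_2=\{z\}$ and $C_3=(z,\infty)$ all satisfy $P_0(C_i)+P_1(C_i)\le1$.

We use the supply-demand theorem (Gale, 1957). Two finite probability vectors can be coupled on a bipartite graph if and only if every set of left vertices has mass at most that of its neighbours. For the graph $\{(i,j):i\ne j\}$, the only nontrivial conditions are $P_0(C_i)\le1-P_1(C_i)$, and these hold. Draw two distinct cells from such a coupling, and then draw $Z_b$ from $P_b$ conditioned on its cell. ∎

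**Proof of Theorem 1.** We first show that measurable functions $(\nu_{00},\nu_{10},\nu_{11})$ arise from a compatible model satisfying (A1)–(A3), with a given $\psi$, if and only if
$$\underline\nu_0^\psi\le\nu_{00}\le\overline\nu_0^\psi\qquad\text{and}\qquad(\nu_{10}(m),\nu_{11}(m))\in D_\psi(m). \tag{12}$$

*Necessity.* By (A1), $M(b)$ has law $Q_b$ in every exposure stratum. Splitting the population according to whether $X=0$, and then according to whether $X=1$, gives
$$\nu_{00}=\pi_0\mu_0+(1-\pi_0)\tilde v_0,\qquad(\nu_{10},\nu_{11})=\pi_1(u',\mu_1)+(1-\pi_1)(\tilde u,\tilde v). \tag{13}$$
Here $\tilde v_0,u',\tilde u,\tilde v$ are the corresponding conditional risks within the strata, so they take values in $[0,1]$. Apply the lemma within $\{X=1\}$ and within $\{X\ne1\}$, with $M_b=M(b)$ and $Y_b=Y(1,M(b))$. Both $(u',\mu_1)$ and $(\tilde u,\tilde v)$ then satisfy (11). Averaging these inequalities and using (13), (A2) and (A3) gives (12).

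*Sufficiency.* Assume (12), and solve (13) for $\tilde v_0$ and $\tilde v$. Both take values in $[0,1]$. Consider the two intervals that (11) allows for $u(m)$, with $v=\mu_1$ and with $v=\tilde v$. By (12), $\nu_{10}(m)$ lies in their weighted average with weights $\pi_1$ and $1-\pi_1$. Let $u'(m)$ and $\tilde u(m)$ have the same relative position in the two intervals as $\nu_{10}(m)$ has in the average. These functions are measurable, (13) holds, and both pairs satisfy (11).

Draw $X$ from its observed law. Then draw $(M_0,Y_0,M_1,Y_1)$ by the lemma, using $(u',\mu_1)$ if $X=1$ and $(\tilde u,\tilde v)$ otherwise. Let $U,V$ be further independent uniform variables, and choose jointly measurable maps $T_a$ with $T_a(V)\sim Q_a$. Define the counterfactuals as follows.

- Set $M(b)=M_b$ for $b=0,1$.
- Set $Y(1,m)=Y_b$ if $m=M_b$, and $Y(1,m)=0$ for other $m$. This is unambiguous because $Y_0=Y_1$ when $M_0=M_1$.
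- Set $Y(0,m)=\mathbf 1\{U\le\mu_0(m)\}$ if $X=0$, and $Y(0,m)=\mathbf 1\{U\le\tilde v_0(m)\}$ otherwise.
- At other levels $a$, set $M(a)=T_a(V)$ and $Y(a,m)=\mathbf 1\{U\le\mu_a(m)\}$.

This model is compatible and satisfies (A1). By (13) it has the prescribed functions $\nu_{ab}$, so (A2) and (A3) hold too.

*Integration.* Since $q_0(m)(1-v)+q_1(m)v\le1$, we have $f_m(v)\le v$. Hence $A_m(v)\le v\le B_m(v)$, and (12) can be met exactly when $\psi\in\Psi$. For such a $\psi$, the risk $p_{00}$ ranges over $[\underline p_{00}^\psi,\overline p_{00}^\psi]$ independently of the other two risks.

The function $A_m$ is convex and $B_m$ is concave, and both are continuous and nondecreasing. Thus $D_\psi(m)$ is compact and convex. Its measurable selections $(u,v)$ form a closed, bounded, convex subset of $L^2(Q_0+Q_1)^2$, which is therefore weakly compact. Their image under
$$(u,v)\mapsto\Big(\int u\,dQ_0,\ \int v\,dQ_1\Big)$$
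is compact and convex.

The support function of this image is the right side of (3), because a pointwise maximizer can be chosen measurably. Indeed, take $u=B_m(v)$ if $s\ge0$ and $u=A_m(v)$ otherwise, and then take the smallest maximizing $v$. The image is therefore $K_\psi$, which proves (4). Monotonicity of $A_m$ and $B_m$ gives (5), for the logit or any other continuous increasing transformation.

*Connectedness.* Let $c_a^\psi(m)$ be the point of $[\pi_a\mu_a(m),\pi_a\mu_a(m)+1-\pi_a]$ nearest to $\sigma\{\psi+r_a(m)\}$. For $\psi\in\Psi$, the functions $\nu_{00}=c_0^\psi$ and $\nu_{10}=\nu_{11}=c_1^\psi$ satisfy (12). Their integrals are continuous in $\psi$ by dominated convergence. The set (4) thus contains a continuous curve that meets each of its convex members, so it is connected. ∎

**Remark.** For a continuous exposure, sharpness in the model of DS does not depend on altering a model at isolated exposure values. Let $X$ be real and atomless, let $M$ take finitely many values, and let $\mu_a$ be continuous in $a$. Put $\nu_a=\sigma(\psi+r_a)$ at every level $a$. Choose $n_a>0$ so that $\chi_a(x)=e^{-n_a|x-a|}$ satisfies
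$$E\chi_a(X)=\varepsilon_a:=\tfrac12\min_m\min\{\nu_a(m),1-\nu_a(m)\}.$$
Then $\tilde\nu_a=(\nu_a-\varepsilon_a\mu_a)/(1-\varepsilon_a)$ lies in $(0,1)$. With $X,U,V$ independent, set
$$M(a)=T_a(V),\qquad Y(a,m)=\mathbf 1\big[U\le\chi_a(X)\mu_a(m)+\{1-\chi_a(X)\}\tilde\nu_a(m)\big].$$
This model is compatible, and its counterfactual risks given $X=x$ are continuous in $x$. It satisfies (A1) and PC-CWD, and has the common shift $\psi$, at all exposure levels simultaneously.

## Appendix B. Bounds under a common shift

Let $R$ be a probability measure and $r$ a real measurable function. Put $\nu=\sigma(\psi+r)$, $p=\int\nu\,dR$ and $F(\psi)=\operatorname{logit}p$. Differentiation gives the attenuation identity of Neuhaus et al. (1991):
$$F'(\psi)=\frac{\int\nu(1-\nu)\,dR}{p(1-p)}=1-\frac{\operatorname{Var}_R(\nu)}{p(1-p)}\in(0,1]. \tag{14}$$
Since integration preserves order, it follows that
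$$|\operatorname{logit}\nu-\operatorname{logit}\nu'|\le\varepsilon\quad\Longrightarrow\quad\Big|\operatorname{logit}\int\nu\,dR-\operatorname{logit}\int\nu'\,dR\Big|\le\varepsilon. \tag{15}$$

**Proof of Theorem 2.** By (14), $h_{ab}(\psi)=F_{ab}(\psi)-\psi$ is nonincreasing. It is strictly decreasing if $w_{ab}>0$, because $r_a$ is then nonconstant. Moreover,
$$e^{h_{ab}(\psi)}=\frac{\int e^{r_a}(1+e^{\psi+r_a})^{-1}dQ_b}{\int(1+e^{\psi+r_a})^{-1}dQ_b}. \tag{16}$$
Monotone convergence gives $h_{ab}(-\infty)=h^+_{ab}$. After multiplying numerator and denominator by $e^\psi$, it also gives $h_{ab}(+\infty)=h^-_{ab}$. For a binary mediator, this monotonicity and these limits are due to DS.

An increment of $F_i-F_j=h_i-h_j$ is the difference between a number in $[0,w_j]$ and a number in $[0,w_i]$. Its absolute value is therefore at most $\max(w_i,w_j)$.

The function $h_i-h_j$ is continuous on $[-\infty,\infty]$ and attains its extrema there. If $w_i,w_j>0$, the value $h_i^+-h_j^-$ would require both $\psi=-\infty$ and $\psi=+\infty$. The same is true of $h_i^--h_j^+$, so neither value is attained. Finally, each interval of DS contains $[h_i^--h_j^+,\ h_i^+-h_j^-]$. ∎

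## Appendix C. Closed forms for a binary mediator

Define
$$\phi(z)=\log\frac{1+e^{\rho_1+z}}{1+e^{\rho_0+z}}.$$
The identity $(1+e^{y+x})(1+e^{y-x})=2e^y(\cosh y+\cosh x)$ gives
$$\phi(z')-\phi(z)=N\big(\gamma,\ z'-z,\ \bar\rho+\tfrac12(z+z')\big). \tag{17}$$
Suppose that $\nu_{10}(m)=\nu_{11}(m)=v_m$, and put
$$z_1=\log\frac{v_1}{v_0},\qquad z_0=\log\frac{1-v_1}{1-v_0}.$$
Then $p_{1b}=q_b(0)v_0(1+e^{\rho_b+z_1})$ and $1-p_{1b}=q_b(0)(1-v_0)(1+e^{\rho_b+z_0})$. Hence
$$\mathrm{NIE}=\phi(z_1)-\phi(z_0). \tag{18}$$

**Proof of Theorem 3.** (a) Let $d=z_1-z_0=\operatorname{logit}v_1-\operatorname{logit}v_0$. By (12), the possible pairs $(v_0,v_1)\in(0,1)^2$ are exactly those with $|d-\delta|\le\lambda$. By (17) and (18), the NIE has the sign of $\gamma d$. This proves the statement about signs.

Fix $d$. As $v_0$ goes from $0$ to $1$, $z_0$ moves monotonically from $0$ to $-d$. The closure of the set of NIE values is therefore
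$$\{N(\gamma,d,y):|y-\bar\rho|\le|d|/2\}.$$
Since $N$ is monotone in $|y|$, its minimum $\underline n(d)$ and maximum $\overline n(d)$ occur at the two stated values of $y$.

It remains to optimize over $d$. The case $\gamma=0$ is trivial and $N$ is odd in $\gamma$, so assume $\gamma>0$. Then $\phi'>0$. For $d\ge0$, the values just described are the integrals of $\phi'$ over the closed intervals of length $d$ that contain $0$. Any such interval can be enlarged or shrunk to any other length while still containing $0$. Thus $\underline n$ and $\overline n$ are nondecreasing on $[0,\infty)$. They vanish at $0$ and satisfy $\underline n(-d)=-\overline n(d)$, so they are nondecreasing on $\mathbb R$. The sharp bounds are therefore $\underline n(\delta-\lambda)$ and $\overline n(\delta+\lambda)$.

(b) Since $F_i$ is increasing, the lower and upper bounds of (6) use $\eta=-\lambda$ and $\eta=\lambda$, respectively. With $t=e^\psi$, clearing denominators in (16) gives
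$$h_{ab}(\psi)=h^+_{ab}+\log\frac{1+k^+_{ab}t}{1+k^-_{ab}t}. \tag{19}$$
The derivative of (19) in $t$ is $-(k^-_{ab}-k^+_{ab})/\{(1+k^+_{ab}t)(1+k^-_{ab}t)\}$. So (7) is the stationarity equation of $\eta+h_i(\psi+\eta)-h_j(\psi)$, and this function is constant if (7) holds identically. The other two candidates are its limits at $\psi=\mp\infty$. The calculation holds for any pair $(i,j)$ and any interval of values of $\psi$, which also gives the rule stated after the theorem.

(c) Here $F_{10}(\psi)=F_{00}(\psi+\theta)$. Apply (17) to (19), with $\log k^-_{00}$ and $\log k^+_{00}$ in place of $\rho_1$ and $\rho_0$. This gives
$$F_{00}(\psi+d)-F_{00}(\psi)=d-N(w_{00},d,y),$$
where $y$ covers $\mathbb R$ as $\psi$ does. For $d\ge0$, the infimum is $d-J(w_{00},d)$ and the supremum is $d$. Take $d=\theta-\lambda$ for the first and $d=\theta+\lambda$ for the second.

(d) We have $p_{11}-p_{10}=\{q_1(1)-q_0(1)\}(v_1-v_0)$ and
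$$v_1-v_0=\frac{\sinh(\delta/2)}{\cosh(\operatorname{logit}v_0+\delta/2)+\cosh(\delta/2)}.$$
The range of this expression has endpoints $0$ and $\tanh(\delta/4)$. Also, $\log(p_{11}/p_{10})=\phi(z_1)-\phi(0)$, where $\phi$ is monotone and $z_1$ runs between $0$ and $\delta$. Finally, $\phi(\delta)-\phi(0)=h^+_{11}-h^+_{10}$. ∎

## Appendix D. Normal mediators

**Proof of Theorem 4.** We have $F_{ab}(\psi)=G(\psi+\theta_a+\beta^\top\xi_b)$. The identified set is therefore the range of
$$S(s)=G(s+d/2)-G(s-d/2),\qquad s\in\mathbb R.$$
The function $G$ is odd, so $S$ is even and it suffices to treat $d>0$. By Appendix B, $G'<1$ and $G(s)-s$ has finite limits at $\pm\infty$. Thus $S<d$, and $S(s)\to d$ as $s\to\infty$.

We show below that $G''\ge0$ on $[0,\infty)$. For $s\ge0$ it follows that $S'(s)=G'(s+d/2)-G'(|s-d/2|)\ge0$. The minimum of $S$ is then $S(0)=2G(d/2)$, as required.

Let $H(s,t)=E\,\sigma(s+\sqrt{2t}\,Z)$ and $g=\operatorname{logit}H$, so that $G=g(\cdot,\tau^2/2)$. The function $H$ is smooth for $t>0$ and solves $H_t=H_{ss}$. Its derivatives in $s$ are continuous up to $t=0$. Within this appendix write
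$$v=g_s,\qquad w=g_{ss},\qquad j=H(1-H),\qquad k=1-2H.$$
Then $H_s=jv$ and $H_{ss}=j(w+kv^2)$. By (14), $0<v\le1$. Since $|\sigma''|\le\sigma'$, we have $|H_{ss}|\le H_s$, and hence $|w|\le2$.

The heat equation becomes $g_t=w+kv^2$. Differentiate twice in $s$, using $k_s=-2jv$ and $j_s=kjv$. This gives $\mathcal Lw=-2kjv^4$, where
$$\mathcal Lf=f_t-f_{ss}-2kv\,f_s-(2kw-10jv^2)f.$$
For $s\ge0$ we have $k\le0$, so $\mathcal Lw\ge0$. The bounds on $v$ and $w$ also give
$$\mathcal L\{e^{7t}(1+s)\}\ge e^{7t}\{3(1+s)-2\}>0.$$

Fix $\varepsilon>0$ and put $W=w+\varepsilon e^{7t}(1+s)$ for $s,t\ge0$, so that $\mathcal LW>0$ for $t>0$. We have $w(s,0)=0$ because $g(s,0)=s$, and $w(0,t)=0$ because $g$ is odd in $s$. Thus $W>0$ when $t=0$, when $s=0$ and when $s\ge2/\varepsilon$.

If $W$ vanished somewhere, compactness would give a first time $t_0>0$ at which it does so, at a point $s_0\in(0,2/\varepsilon)$. At that point $W=W_s=0$, $W_{ss}\ge0$ and $W_t\le0$. This gives $\mathcal LW\le0$, a contradiction. Hence $W>0$, and letting $\varepsilon\to0$ yields $w\ge0$ for $s\ge0$. ∎

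## Appendix E. Departures from a common shift

**Proof of Theorem 5.** By (15), replacing $\nu_{10}$ by $\nu_{11}$ changes the NIE by at most $\kappa$. Put
$$I(\nu)=\operatorname{logit}\int\nu\,dQ_1-\operatorname{logit}\int\nu\,dQ_0 .$$
For the first inequality in (8), it suffices to prove
$$|\operatorname{logit}\nu-\operatorname{logit}\nu'|\le\lambda/2\quad\Longrightarrow\quad|I(\nu)-I(\nu')|\le2J(\Delta,\lambda/2), \tag{20}$$
and to apply this to $\nu=\nu_{11}$ and $\nu'=\sigma(\psi+r_1)$. If $\Delta=0$, then $I=0$. If $\Delta=\infty$, the bound equals $\lambda$ and follows from (15).

Now let $0<\Delta<\infty$. For $d\ge0$,
$$\frac{\partial J(\Delta,d)}{\partial d}=\frac{\sinh(\Delta/2)}{\cosh(\Delta/2)+\cosh(d/2)}.$$
So $J(\Delta,\cdot)$ is increasing and concave on $[0,\infty)$, with slope $\tanh(\Delta/4)$ at $0$. This proves the second inequality in (8).

*Binary mediator.* Here $\Delta=|\gamma|$. Define $v_m,z_0,z_1$ from $\nu$, and $v_m',z_0',z_1'$ from $\nu'$, as in Appendix C. The numbers $\log(v_m/v_m')$ and $\log\{(1-v_m)/(1-v_m')\}$ have opposite signs. Therefore
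$$|z_1-z_1'|+|z_0-z_0'|\le\sum_{m=0}^1\Big(\Big|\log\frac{v_m}{v_m'}\Big|+\Big|\log\frac{1-v_m}{1-v_m'}\Big|\Big)=\sum_{m=0}^1|\operatorname{logit}v_m-\operatorname{logit}v_m'|\le\lambda.$$
By (17), $|\phi(z)-\phi(z')|\le J(\Delta,|z-z'|)$. Using (18) and then concavity,
$$|I(\nu)-I(\nu')|\le J(\Delta,|z_1-z_1'|)+J(\Delta,|z_0-z_0'|)\le2J(\Delta,\lambda/2).$$

*General mediator.* We represent $(Q_0,Q_1)$ as a garbling of a binary experiment, in the sense of Blackwell (1953). Let $L_-<1<L_+$ be the essential infimum and supremum of $L$. Define probability measures and weights by
$$dR_1=\frac{L-L_-}{1-L_-}\,dQ_0,\qquad dR_0=\frac{L_+-L}{L_+-1}\,dQ_0,\qquad c_0=\frac{1-L_-}{L_+-L_-},\qquad c_1=L_+c_0.$$
Then $1-c_1=L_-(1-c_0)$, so $\operatorname{logit}c_1-\operatorname{logit}c_0=\Delta$. Substitution gives $Q_b=(1-c_b)R_0+c_bR_1$ for $b=0,1$.

Thus $I(\nu)$ equals the same functional for a binary mediator with success probabilities $c_0,c_1$ and risks $v_m=\int\nu\,dR_m$. Put also $v_m'=\int\nu'\,dR_m$. By (15), $|\operatorname{logit}v_m-\operatorname{logit}v_m'|\le\lambda/2$, and the binary case gives (20).

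*Equality.* Take a continuous exposure and a binary mediator with $\rho_1=-\rho_0=\Delta/2$ and $r_1(0)=-r_1(1)=\lambda/4$. Set $\psi=0$, $\nu_{00}=\mu_0$ and $\nu_{10}=\nu_{11}=\sigma(-r_1)$. These functions satisfy (12) with $\kappa=0$. For both $\sigma(-r_1)$ and $\sigma(r_1)$ we have $z_0+z_1=0$. By (17) and (18),
$$\mathrm{NIE}=J(\Delta,\lambda/2),\qquad F_{11}(0)-F_{10}(0)=-J(\Delta,\lambda/2).$$
So the first inequality in (8) is attained. ∎
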